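\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\p}{\partial}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\title{Hebbian learning in a LIF network with saturating response:\\ global solutions and the threshold of synaptic runaway}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Perthame, Salort and Wainrib proposed a kinetic equation for a noisy leaky integrate-and-fire (LIF) network whose synaptic weights follow a Hebbian rule. For a positive response function which saturates at a value $\sigma_M$, we prove that it has a unique global entropy solution, at every learning speed. The initial weights of each sign are assumed to fill a bounded interval, possibly a point, and the initial voltage profiles to be regular, with a positive firing rate.

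We then find the exact threshold for the runaway of the weights. Let $\theta>0$ be the fraction of excitatory neurons, assume that the learning strength has a limit $K_\infty$ at large weights, and set $\Lambda=K_\infty\theta^2\sigma_M^2/\big(2(V_F-V_R)^2\big)$. If $\Lambda<1$, weights and activity eventually obey a bound independent of the initial data. If $\Lambda>1$, a solution either obeys such a bound or runs away, and it runs away when its excitatory weights are initially large. These weights then grow at the exponential rate $\e(\Lambda-1)$, where $\e$ is the learning speed, and become uniformly distributed after rescaling. All bounded test inputs produce in the limit the same triangular normalized output.
\end{abstract}

\section{Introduction}

Hebbian plasticity is a positive feedback: activity strengthens synapses, and stronger excitatory synapses raise the activity. Whether a network can learn in this way without losing control of its weights is an old question. It has been studied for rate models \cite{DA} and for single stochastic synapses \cite{RV}. In a population of spiking neurons it is harder, because the firing rate is a boundary flux which depends on the whole past of the input.

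Perthame, Salort and Wainrib \cite{PSW} introduced a macroscopic LIF equation in which this question can be asked. The population is structured by the potential $v$ and the synaptic weight $w$, and learning is a transport in $w$ whose velocity contains the firing rate. They constructed stationary states and observed numerically, in the inhibitory case, that a learned signal is recognized by its triangular output. For excitatory networks with a strong response they showed that the natural stationary states do not exist, and left open what happens instead. He, Hu and Zhou \cite{HHZ} later saw two behaviours in simulations: the excitatory weights either settle, or spread rapidly towards infinity.

The theorems of \cite{PSW} concern stationary states, and the later studies \cite{HHZ,ZWZ} are numerical; see also the survey \cite[Section 1.11.5]{CR}. We know of no published existence theorem for the evolution problem. Much more is known with a single fixed weight: blow-up \cite{CCP}, classical solutions \cite{CGGS} and, recently, global relaxation under inhibition \cite{X1,X2}. These results do not cover the learning term, which is a nonlinear hyperbolic term and produces shocks in $w$.

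We address three questions for the full equation, with both signs of weights and without separation of time scales.
\begin{enumerate}
\item Does the learning equation define a unique evolution for all times?
\item When do the excitatory weights remain bounded?
\item When they do not, what is their distribution, and can the network still recognize a signal?
\end{enumerate}
We work with a saturating response. The initial data have no gap among the weights of a given sign, and have regular voltage profiles with positive firing rates. The answer to the first question is then positive. The second is decided, except at $\Lambda=1$, by the number
\begin{equation}\label{Lambda}
\Lambda=\frac{K_\infty}{2}\Big(\frac{\theta\,\sigma_M}{V_F-V_R}\Big)^2 .
\end{equation}
All solutions are bounded if $\Lambda<1$, and unbounded ones exist if $\Lambda>1$. This threshold does not depend on the noise, the input or the learning speed, and inhibitory neurons enter only through their proportion $1-\theta$. Above it, all unbounded solutions have the same growth rate and the same limiting profile. Their normalized output tends to a triangle whichever signal is tested.

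The proofs rest on a labelling of the neurons by the rank of their weight. The equation then splits into one linear Fokker--Planck equation for each label and one Hamilton--Jacobi equation for the weights. Several ingredients are classical. The labels are the mass coordinates of gas dynamics \cite{Wa}. The variational formula which we use for the weights is known from longest increasing subsequences \cite{AD,DZ}. The integral equation for the firing rate follows \cite{BNR,CGGS}, the comparison argument follows \cite{Is}, and regularity by dilation of time is an idea of \cite{BC}. The threshold requires pointwise estimates of the firing rate for unbounded, time-dependent drives. We obtain them by reading the potential modulo $V_F-V_R$, which removes the reset, in the spirit of \cite{Kn,DIRT}.

Section~\ref{sec:model} presents the model and the notion of solution. Section~\ref{sec:linear} contains the estimates on the firing rate. Existence and uniqueness are proved in Section~\ref{sec:exist}, and the threshold in Section~\ref{sec:thr}. Section~\ref{sec:test} treats the testing phase.

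\section{The model and its entropy solutions}\label{sec:model}

\subsection{The LIF equation with a Hebbian rule}

The density $p(v,w,t)$ of neurons with potential $v<V_F$ and weight $w\in\R$ solves
\begin{equation}\label{eq}
\left\{\begin{aligned}
&\p_t p+\p_v\big[(-v+I(w,t)+w\sigma(\bar N))p\big]+\e\,\p_w\big[(K(w)N\bar N-w)p\big]-a\,\p_v^2p=N\delta(v-V_R),\\
&p(V_F,w,t)=0,\qquad N(w,t)=-a\,\p_vp(V_F,w,t),\qquad \bar N(t)=\int_\R N(w,t)\,dw .
\end{aligned}\right.
\end{equation}
Here $a>0$ and $\e>0$ are arbitrary, and $L=V_F-V_R>0$. Throughout the paper we assume that
\begin{equation}\label{A1}
\begin{gathered}
I \text{ is bounded and Lipschitz continuous on }\R\times\R^+,\\
\sigma:\R^+\to\R^+\text{ is locally Lipschitz, nondecreasing, positive on }(0,\infty),\quad \sigma_M=\sup\sigma<\infty,
\end{gathered}
\end{equation}
\begin{equation}\label{A2}
K\text{ is Lipschitz on each half-line},\qquad wK(w)>0,\quad 0<K_m\le|K(w)|\le K_M\quad(w\ne0).
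\end{equation}
An example is the response $\sigma(N)=\sigma_0N/(1+N)$ used in \cite{PSW}.

\subsection{Labels and entropy condition}

The velocity in $w$ does not depend on $v$, so neurons with the same weight travel together. The Hebbian term points away from $w=0$ and the decay term vanishes there, so no neuron changes sign. Let $\theta\in[0,1]$ be the mass of the excitatory neurons. We label a neuron by the mass $m$ of the neurons whose weight lies between $0$ and its own. The set of labels $\cM$ is the disjoint union of $\cM_+=[0,\theta]$ and $\cM_-=[0,1-\theta]$, with Lebesgue measure. A sign which carries no mass is ignored.

We write $x=V_F-v$ for the distance to the threshold. The initial state $p^0$ is the image of a measure $q^0(x,m)\,dx\,dm$ by the map $(x,m)\mapsto(V_F-x,W^0(m))$. We assume that
\begin{equation}\label{D1}
\pm W^0\text{ is continuous, nonnegative and nondecreasing on }\cM_\pm,
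\end{equation}
and that $q^0$ is continuous, vanishes for $x\le0$, and satisfies, for some $C_0,x_0>0$,
\begin{equation}\label{D2}
\begin{gathered}
\int_0^\infty q^0\,dx=1,\qquad 0\le q^0\le C_0e^{-x},\qquad |\p_xq^0|\le C_0,\\
\p_xq^0\text{ is continuous and positive on }[0,x_0]\times\cM .
\end{gathered}
\end{equation}
Condition \eqref{D1} says that the weights of each sign fill a bounded interval. Atoms are allowed; for instance, all weights may start from $0$. Condition \eqref{D2} holds for the stationary voltage profiles of the network without learning.

\begin{definition}\label{def}
An entropy solution is a triple $(W,r,q)$, defined for $(m,t)\in\cM\times\R^+$ and equal to $(W^0,q^0)$ in its first and last components at $t=0$. The weight $W$ and the rate $r>0$ are continuous, and $W(\cdot,t)$ satisfies \eqref{D1}. The profile $q(\cdot,m,t)$ is a probability density on $(0,\infty)$, weakly continuous in $(m,t)$. Moreover:
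\begin{itemize}
\item[(E1)] For $t>0$, the image of $dm$ by $W(\cdot,t)$ has a density $H(\cdot,t)$, and $H$ is locally bounded on $\R\times(0,\infty)$. We set $U(w,t)=\int_0^wH$, and denote by $m(w,t)$ the label $|U(w,t)|$ in $\cM_{\operatorname{sign}w}$.
\item[(E2)] The functions $p=H\,q(V_F-v,m(w,t),t)$ and $N=H\,r(m(w,t),t)$ solve \eqref{eq} in distributions on $\R^2\times(0,\infty)$. The boundary conditions are encoded by extending $p$ by zero and writing the right-hand side as $N(\delta_{V_R}-\delta_{V_F})$.
\item[(E3)] On $\{w\neq0,\ t>0\}$, $U$ is a viscosity solution \cite{CL} of
\[
\p_tU+\e\big(K(w)\bar N(t)\,r(m(w,t),t)\,\p_wU-w\big)\p_wU=0 .
\]
\end{itemize}
\end{definition}

Condition (E3) is the usual entropy condition for the conservation law satisfied by $H$, written on its primitive. Formally, it is the condition left by a vanishing noise on the weights, which is the selection principle proposed in \cite[Section 7]{PSW}. Notice that $\bar N=\int_\cM r\,dm$.

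\section{The firing rate of one subpopulation}\label{sec:linear}

In this section the label is fixed and a continuous drive $h(t)$ is given. We consider
\begin{equation}\label{lin}
\p_tq=a\,\p_x^2q+\p_x\big[(x+h(t))q\big]+r(t)(\delta_L-\delta_0)\quad\text{on }\R,\qquad q=0\text{ for }x<0,
\end{equation}
with initial data satisfying \eqref{D2}. As in Definition~\ref{def}, $r$ is continuous and $q$ is a weakly continuous family of probability densities.

\subsection{Dependence on the drive}

\begin{lemma}\label{lem:volt}
Equation \eqref{lin} has a unique solution, whose rate we denote by $r=\cR[h]$. The function $q$ is continuous and $r(t)=a\,\p_xq(0^+,t)$. If $|h|,|\tilde h|\le h^*$ on $[0,T]$, there is a constant $C$, depending on $h^*$, $T$, $q^0$ but not on the label, such that $1/C\le\cR[h]\le C$ on $[0,T]$ and
\begin{equation}\label{stab}
\big|\cR[\tilde h](\alpha t)-\cR[h](t)\big|\le C(\alpha-1)+C\int_0^t\frac{|\tilde h(\alpha s)-h(s)|}{\sqrt{t-s}}\,ds,\qquad 1\le\alpha\le2,\quad\alpha t\le T .
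\end{equation}
If $h$ is continuous in $(m,t)$, then so is $r$, and $q$ is weakly continuous in $(m,t)$.
\end{lemma}

\begin{proof}
Let $g_\Sigma$ be the centred Gaussian density of variance $\Sigma$. The fundamental solution of the equation without sources is $G(x,t;y,s)=g_\Sigma(x-\xi)$, where
\[
\Sigma=a(1-e^{-2(t-s)}),\qquad \xi=e^{-(t-s)}y-\int_s^te^{-(t-s')}h(s')\,ds'.
\]
By duality, any solution is given by
\begin{equation}\label{duh}
q(x,t)=\int G(x,t;y,0)q^0(y)\,dy+\int_0^t\big[G(x,t;L,s)-G(x,t;0,s)\big]r(s)\,ds .
\end{equation}
Set $\Gamma(t;y,s)=2a\,\p_xG(0,t;y,s)=2a\xi\Sigma^{-1}g_\Sigma(\xi)$. By the jump relation for single-layer potentials \cite[Chapter 5]{Fr}, $2a\,\p_xq(0^\pm,t)$ equals $\pm r(t)$ plus the right-hand side of
\begin{equation}\label{volt}
r(t)=\int\Gamma(t;y,0)q^0(y)\,dy+\int_0^t\big[\Gamma(t;L,s)-\Gamma(t;0,s)\big]r(s)\,ds .
\end{equation}
Hence \eqref{volt} is equivalent to $\p_xq(0^-,t)=0$, and it implies $a\,\p_xq(0^+,t)=r(t)$. By the maximum principle and Hopf's lemma, this Neumann condition is equivalent to $q=0$ for $x\le0$.

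When $t-s$ is small, $|\xi|\le h^*(t-s)$ for $y=0$, and $\xi\ge L/2$ for $y=L$. So the kernel of \eqref{volt} is bounded by $C(t-s)^{-1/2}$. After an integration by parts, the source term is
\begin{equation}\label{source}
2ae^{2t}\int g_{a(e^{2t}-1)}\Big(y-\int_0^te^sh(s)\,ds\Big)\p_yq^0(y)\,dy .
\end{equation}
It is bounded by $2aC_0e^{2t}$. It is continuous in $(m,t)$, with value $a\,\p_xq^0(0^+)>0$ at $t=0$. Thus \eqref{volt} has a unique continuous solution, which is bounded and depends continuously on $m$. Formula \eqref{duh} preserves mass.

As long as $r\ge0$, the maximum principle gives $q\ge0$. On $(0,x_1)$, with $x_1=\min(x_0,L)$, the function $\delta e^{-\beta t}(e^{\kappa\sin(\pi x/x_1)}-1)$ is a subsolution if we choose first $\kappa$ and then $\beta$ large. It lies below $q^0$ for small $\delta$. Therefore $r$ cannot reach zero, and $r\ge1/C$.

To prove \eqref{stab}, set $d(s)=|\tilde h(\alpha s)-h(s)|$. We write \eqref{volt} for $\tilde h$ at time $\alpha t$, and change $s$ into $\alpha s$. In the kernel, $\Sigma$ is multiplied by a number in $[1,\alpha]$, and $\xi$ moves by at most $C(\alpha-1)(t-s)+\int_s^td$. For $y\in\{0,L\}$ we have
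\[
|\p_\xi\Gamma|\le C\Sigma^{-3/2},\qquad|\Gamma|+|\Sigma\,\p_\Sigma\Gamma|\le C|\xi|\Sigma^{-3/2}e^{-\xi^2/4\Sigma}\le C(t-s)^{-1/2}.
\]
The two kernels thus differ by at most $C(\alpha-1)(t-s)^{-1/2}+C(t-s)^{-3/2}\int_s^td$. The two Gaussians in \eqref{source} differ in $L^1$ by at most $C(\alpha-1)+Ct^{-1/2}\int_0^td$. By Fubini's theorem, the total error is bounded by the right-hand side of \eqref{stab}. The singular Gronwall lemma concludes the proof.
\end{proof}

\subsection{Bounds for unbounded drives}

Fix $h_0\ge0$. In the rest of this section, $c$ and $C$ are positive constants which depend only on $a$, $L$, $h_0$. We set
\[
\omega(t)=1+C_0e^{-t},\qquad t_0=\log(1+C_0),\qquad\ell=L/2,
\]
so that $\omega\le2$ after the time $t_0$.

\begin{lemma}\label{lem:bounds}
If $h\le h_0$ at all times, then $r\le C\omega$. If $h\ge-h_0$ at all times, then $q\le C\omega e^{-x}$ and
\begin{align}
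r(t)&\le C\omega(t)\Big(1+\max_{[(t-1)_+,t]}h_+\Big),\qquad t\ge0,\label{up}\\
r(t)&\ge c\Big(1+\min_{[t-1,t]}h_+\Big),\qquad t\ge t_0+2.\label{low}
\end{align}
\end{lemma}

\begin{proof}
Suppose first that $h\le h_0$. For $t-s\le\eta$ with $\eta$ small, we have $\xi\ge-h_0(t-s)$ if $y=0$, and $\xi\ge L/2$ if $y=L$. So the kernel of \eqref{volt} is bounded from above by $C(t-s)^{-1/2}$. We write \eqref{volt} from the initial time $(t-\eta)_+$. The source is at most $C/\eta$ if $t\ge\eta$, because $q$ has mass one, and at most $CC_0$ otherwise. Hence
\[
r(t)\le C\omega(t)/\eta+C\sqrt\eta\max_{[(t-\eta)_+,t]}r,
\]
and $r\le C\omega$ follows for small $\eta$. From now on, $h\ge-h_0$.

\emph{Step 1. Upper bound on the density.} Define the $L$-periodic functions
\[
\rho(x,t)=\sum_{k\in\mathbb Z}q(x+kL,t),\qquad j(x,t)=\sum_{k\in\mathbb Z}(x+kL)\,q(x+kL,t).
\]
The Dirac masses cancel in the sum, and
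\begin{equation}\label{per}
\p_t\rho=a\,\p_x^2\rho+h(t)\p_x\rho+\p_xj\qquad\text{on }\R/L\mathbb Z .
\end{equation}
Let $\Theta=\sup_{t\le T}\|\rho(t)\|_\infty/\omega(t)$, which is finite by \eqref{duh}. The function $\omega(t)e^{-x}$ is a supersolution of \eqref{lin} for $x\ge X=a+h_0+L+2$. Thus $q\le(1+\Theta e^X)\omega e^{-x}$ everywhere, and $0\le j\le C(1+\Theta)\omega$. A rotation of the circle removes $h$ from \eqref{per}. Duhamel's formula for the heat equation on $[(t-\eta)_+,t]$ then gives
\[
\Theta\le C\eta^{-1/2}+C\sqrt\eta\,(1+\Theta),\qquad0<\eta\le1.
\]
So $\Theta\le C$ and $q\le C\omega e^{-x}$. The same formula shows that, in the rotating frame, $\rho$ is H\"older continuous for $t\ge t_0+1$, uniformly with respect to $h$.

\emph{Step 2. We claim that $q(\ell,t)\ge c$ for $t\ge t_0+1$.} By Step 1, there is a constant $X_1>0$ such that $\int_0^{X_1}q\ge1/2$ after the time $t_0$. For $s\in[t-1,t]$, set $y(s)=\int_s^t(h+h_0+X_1)$. This function decreases from $y(t-1)\ge X_1$ to $0$. Let $n(s)$ be the largest integer $n\ge0$ such that $y(s)-nL\ge X_1$, and $n(s)=0$ if there is none. Define
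\[
u(z,s)=\sum_{k\ge n(s)}q\big(z+y(s)-kL,s\big),\qquad0<z<L .
\]
The Dirac masses cancel again, except for one located at $z=n(s)L-y(s)\le0$. The nonzero terms have their argument in $(0,X_1+2L)$. Consequently, between the finitely many jumps of $n$,
\[
\p_su=a\,\p_z^2u+\p_z(Bu),\qquad|B(z,s)|\le C .
\]
At a jump, $n$ decreases and so $u$ increases. Hence $u$ is larger than the solution of this equation with the same data at time $t-1$ and zero lateral values. The Green function of that problem, at time lag $1$, is bounded below on each compact subset of $(0,L)^2$, by a positive constant which depends only on this subset, $a$, $L$ and $\|B\|_\infty$ \cite{Ar}. At time $t-1$ we have $\int_0^Lu\ge1/2$ and $u\le C$, so a mass $1/4$ lies in a fixed compact subinterval. Since $u(\ell,t)=q(\ell,t)$, the claim follows.

\emph{Step 3. The boundary layer.} Let $0<\eta\le\min(1,t)$ and $\mu>0$. We prove two implications, in which the hypotheses are required on $[t-\eta,t]$:
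\begin{align}
q\le q^*,\quad h+\ell\le\mu\quad&\Longrightarrow\quad r(t)\le\frac{e^\eta q^*}{1-e^{-\mu\ell/a}}\Big(\mu+\sqrt{\frac a{\pi\eta}}\Big),\label{B+}\\
q(\ell,\cdot)\ge q_*>0,\quad h\ge\mu\ge L/\eta\quad&\Longrightarrow\quad r(t)\ge q_*\Big(\mu-\sqrt{\frac a{\pi\eta}}\Big).\label{B-}
\end{align}
We count the time $s$ from $t-\eta$. The equation $\p_s\psi=a\,\p_x^2\psi+\mu\,\p_x\psi$ has the solutions
\[
P=1-e^{-\mu x/a},\qquad E=e^{-\mu x/2a-\mu^2s/4a}\operatorname{erf}\big(x/\sqrt{4as}\big).
\]
They vanish at $x=0$, where $a\,\p_xP=\mu$ and $a\,\p_xE=e^{-\mu^2s/4a}\sqrt{a/(\pi s)}$.

Let $\Psi$ be the bounded solution on $x>0$ with initial value $1$ and boundary value $0$. Let $\Phi$ be the solution on $(0,\ell)$ with initial value $0$ and boundary values $0$ at $x=0$ and $1$ at $x=\ell$. By the maximum principle, both are nondecreasing in $x$, and
\[
P\le\Psi\le P+E,\qquad\Phi\ge P-e^{\mu\ell/2a}E .
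\]
Thanks to this monotonicity, on $(0,\ell)$ the function $e^sq^*\Psi/P(\ell)$ is a supersolution of \eqref{lin} in the first case, and $q_*\Phi$ is a subsolution in the second. Comparing slopes at $x=0$ gives \eqref{B+} and \eqref{B-}.

Estimate \eqref{up} for $t\ge1$ is \eqref{B+} with $\eta=1$ and $\mu=1+\ell+\max h_+$. For $t\le1$ we use the supersolution $C(1+C_0)e^sP$, which dominates $q^0\le C_0x$ on $(0,\ell)$. The comparison with $q_*\Phi$ is also valid for $\mu=-h_0$ and $\eta=1$. With Step 2 and Hopf's lemma it gives $r\ge c$ for $t\ge t_0+2$. Together with \eqref{B-}, this proves \eqref{low}.
\end{proof}

\subsection{Strong drives}

Under a strong drive the leak averages out, and the potential becomes uniform between $V_R$ and $V_F$.

\begin{lemma}\label{lem:strong}
Let $q_n$ be solutions with drives $h_n\ge-h_0$, let $t_{0,n}$ be the corresponding times $t_0$, and let $t_n-t_{0,n}\to\infty$. Assume that there are continuous functions $f_n$, with $e^{\e t}f_n(t)$ nondecreasing, such that
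\[
f_n(t_n+s)\to+\infty,\qquad h_n(t_n+s)/f_n(t_n+s)\to1,
\]
locally uniformly in $s\in\R$. Then $\sup_xq_n(x,t_n+s)$ and $q_n(\ell,t_n+s)$ both tend to $1/L$, locally uniformly in $s$.
\end{lemma}

\begin{proof}
We take $t_n$ as the origin of time. Let $\mu_n=\min_{[-T,T]}h_n\to\infty$. For large $n$, comparison on $x\ge L$, $|s|\le T$, gives
\[
q_n(x,s)\le Ce^{-\mu_n(x-L)/2a}+Ce^{-x}e^{-(\mu_n-a-1)(s+T)},
\]
since both terms are supersolutions. As $T$ is arbitrary, $\rho_n(\ell,s)-q_n(\ell,s)\to0$ locally uniformly. Also $j_n-\{x\}\rho_n\to0$ in $L^1_{\rm loc}$, where $\{x\}\in[0,L)$ is the representative of $x$ modulo $L$.

Set $X_n(s)=\int_0^sh_n$ and $\tilde\rho_n(y,s)=\rho_n(y-X_n(s),s)$. By Step 1 above, a subsequence converges locally uniformly to a bounded function $\tilde\rho$. Moreover
\[
\p_s\tilde\rho_n=a\,\p_y^2\tilde\rho_n+\p_y\big(\{y-X_n(s)\}\tilde\rho_n+o(1)\big).
\]
Let $\Pi$ be a periodic primitive of $\{x\}-L/2$. For $s_1<s_2$, uniformly in $y$,
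\[
\int_{s_1}^{s_2}\Big(\{y-X_n\}-\frac L2\Big)ds=-\int_{s_1}^{s_2}\frac1{f_n}\,\frac d{ds}\Pi(y-X_n)\,ds+o(1).
\]
The function $1/f_n$ is the product of $e^{\e s}$ and a nonincreasing function. So its supremum and its total variation on $[s_1,s_2]$ tend to zero, and so does the last integral, by integration by parts. Thus $\{y-X_n\}$ tends to $L/2$ in $L^\infty$ weak-$*$, and $\p_s\tilde\rho=a\,\p_y^2\tilde\rho+\frac L2\p_y\tilde\rho$ for all $s\in\R$. Since $\tilde\rho$ is bounded as $s\to-\infty$, its nonconstant Fourier modes vanish. Its mass is one, so $\tilde\rho=1/L$. We conclude with $q_n\le\rho_n$.
\end{proof}

\section{Existence and uniqueness with the learning rule}\label{sec:exist}

\begin{theorem}[Global entropy solution]\label{th:exist}
Assume \eqref{A1}--\eqref{D2}. For every $\e>0$, Equation \eqref{eq} has a unique entropy solution on $\R^+$. For every $T$ there is a constant $C_T$ such that $H(w,t)\le C_T/t$ on $(0,T]$.
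\end{theorem}

We shall show that the entropy solutions are the fixed points of a contraction. For a pair $(W,r)$, we use the notation
\begin{equation}\label{notation}
\begin{gathered}
\bar N=\int_\cM r\,dm,\qquad h(m,t)=I(W,t)+W\sigma(\bar N)-V_F,\\
Z=e^{\e t}|W|,\qquad\lambda(m,t)=\e e^{2\e t}|K(W)|\,\bar N\,r .
\end{gathered}
\end{equation}
On $\cM_\pm$, $K(0)$ stands for $K(0^\pm)$. With $h_0=\|I\|_\infty+|V_F|$, we have $h\ge-h_0$ on $\cM_+$ and $h\le h_0$ on $\cM_-$. So Lemma~\ref{lem:bounds} applies to every label. Formally $H=1/|\p_mW|$, and the learning rule becomes $\p_tZ\,\p_mZ=\lambda$. We first solve this equation.

\subsection{A variational formula for the weights}

We work on $[0,\theta]\times[0,T]$; the inhibitory side is identical. For $\lambda$ continuous and positive, and $Z^0=|W^0|$, define
\begin{equation}\label{var}
\cZ[\lambda](m,t)=\sup_\gamma\Big\{Z^0(\gamma(0))+2\int_0^t\sqrt{\lambda(\gamma(s),s)\,\gamma'(s)}\,ds\Big\}.
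\end{equation}
The supremum is over the nondecreasing absolutely continuous paths in $[0,\theta]$ with $\gamma(t)=m$. By concatenation of paths, $Z=\cZ[\lambda]$ satisfies the same formula from any initial time $t_1<t$, with $Z(\cdot,t_1)$ in place of $Z^0$. In particular, $Z$ is nondecreasing in $t$, and a straight path gives
\begin{equation}\label{straight}
Z(m,t)\ge Z(m-\delta,t-\eta)+2\sqrt{\delta\eta\min\lambda},
\end{equation}
where the minimum is over $[m-\delta,m]\times[t-\eta,t]$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{varstab}
\big|\cZ[\lambda]-\cZ[\tilde\lambda]\big|(m,t)\le2\Big(m\int_0^t\big\|\sqrt\lambda-\sqrt{\tilde\lambda}\big\|_\infty^2(s)\,ds\Big)^{1/2}.
\end{equation}
This also holds for $\tilde\lambda=0$, with $\cZ[0]=Z^0$, and shows that $Z$ is continuous where $mt=0$. Elsewhere, we replace $\gamma$ by $s\mapsto\frac{m'}m\gamma(\frac t{t'}s)$. The change in \eqref{var} tends to zero as $(m',t')\to(m,t)$, uniformly in $\gamma$. So $Z$ is continuous, and it is nondecreasing in $m$ by \eqref{straight}.

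\begin{lemma}\label{lem:HJ}
$\cZ[\lambda]$ is the only continuous function $Z$, nondecreasing in each variable and equal to $Z^0$ at $t=0$, with the following properties for $\varphi\in C^1$ and $0<t<T$.
\begin{itemize}
\item[(a)] If $\varphi$ touches $Z$ from above at $(m,t)$, with $0\le m<\theta$ and $Z(m,t)>0$, then $\varphi_m\varphi_t\le\lambda$ at this point.
\item[(b)] If $\varphi$ touches $Z$ from below at $(m,t)$, with $0<m<\theta$, then $\varphi_m\varphi_t\ge\lambda$ at this point.
\end{itemize}
Moreover, $\cZ[\lambda]$ satisfies (b) also at $m=\theta$.
\end{lemma}

\begin{proof}
Let $Z=\cZ[\lambda]$. In case (b), with $0<m\le\theta$, we use \eqref{straight} with $\delta=\beta\eta$ and let $\eta\to0$. We find $\beta\varphi_m+\varphi_t\ge2\sqrt{\beta\lambda}$ for all $\beta>0$, which gives the result.

In case (a), $\varphi_m,\varphi_t\ge0$ by monotonicity. Suppose that $\varphi_m\varphi_t>\lambda$. Take a path on $[t-\eta,t]$ which is optimal up to $\eta^2$, and let $m-\delta$ be its starting point. Then $Z(m,t)-Z(m-\delta,t)\le C\sqrt\eta$. Since $\varphi_m>0$, we have $Z(m',t)<Z(m,t)$ for all $m'<m$, and so $\delta\to0$ as $\eta\to0$. It follows that
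\[
(1+o(1))(\delta\varphi_m+\eta\varphi_t)\le Z(m,t)-Z(m-\delta,t-\eta)\le2\sqrt{(\lambda+o(1))\delta\eta}+\eta^2 .
\]
This is impossible for small $\eta$, because $2\sqrt{\lambda\delta\eta}\le\sqrt{\lambda/(\varphi_m\varphi_t)}\,(\delta\varphi_m+\eta\varphi_t)$.

For uniqueness, let $Z_1,Z_2$ be two such functions, with $Z_1>Z_2$ somewhere. We choose $\alpha>1$ close to $1$ and then $\eta>0$ small, so that $\lambda(m,t)<\alpha^2\lambda(m+\eta,t)$ everywhere and
\[
Z_1(m,t)-\alpha Z_2(m+\eta,t)-\frac\eta{\theta-2\eta-m}-\frac\eta{T-t}
\]
has a positive maximum on $[0,\theta-2\eta)\times[0,T)$. At any maximum point, $t>0$ and $Z_1>0$. We double the variables: we evaluate $Z_2$ at $(m',t')$ and subtract $(|m+\eta-m'|^2+|t-t'|^2)/\delta$. Along a subsequence $\delta\to0$, the maximum points converge to one of the previous ones, and $m'-m\to\eta$. Let $(P_1,P_2)$ be the gradient in $(m,t)$ of the quadratic term. Monotonicity and (b) for $Z_2$ give $P_1,P_2\ge0$ and $P_1P_2\ge\alpha^2\lambda(m',t')$. The two singular terms only increase the derivatives of the test function for $Z_1$, so (a) gives $P_1P_2\le\lambda(m,t)$. This is a contradiction for small $\delta$.
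\end{proof}

\subsection{Conclusion of the proof of Theorem \ref{th:exist}}

\emph{Step 1. Every entropy solution satisfies}
\begin{equation}\label{FP}
r(m,\cdot)=\cR[h(m,\cdot)],\qquad W=\pm e^{-\e t}\cZ[\lambda]\quad\text{on }\cM_\pm .
\end{equation}
Let $u=\e(KN\bar N-w)$. Integrating (E2) in $v$, we find $\p_tH+\p_w(uH)=0$. Since $H$ has bounded support and $U+1-\theta=\int_{-\infty}^wH$, the function $U$ is locally Lipschitz for $t>0$, and
\begin{equation}\label{transport}
\p_tU+u\,\p_wU=0\quad\text{a.e.}
\end{equation}
By mollification, we may test (E2) with $\phi(v,t)\chi(m(w,t))$, where $\phi$ is a test function and $\chi$ is smooth and supported in the interior of $\cM$. The terms containing $\chi'$ cancel by \eqref{transport}. In the others we change variables, $dm=H\,dw$. As $\chi$ is arbitrary, continuity in $m$ shows that $(q,r)$ solves \eqref{lin} for every label. This is the first identity.

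On each half-line, let $z=e^{\e t}|w|$ and $M(z,t)=|U(w,t)|$. Then $M(\cdot,t)$ is the inverse of $Z(\cdot,t)$, extended by constants. Condition (E3) says that $M$ is a viscosity solution of
\begin{equation}\label{HJM}
\p_tM+\lambda(M,t)(\p_zM)^2=0,\qquad z>0 .
\end{equation}
Indeed, $K(w)$ can differ from $K(W(M,t))$ only where $M$ is locally constant. In particular $M$ is nonincreasing in $t$, and $Z$ is nondecreasing in $t$. A function $\varphi$ as in Lemma~\ref{lem:HJ} has $\varphi_m>0$, because $M$ is Lipschitz. Its local inverse $\psi(z,t)$ touches $M$ from the opposite side; at $m=0$ we use here that $M\ge0$. Since
\begin{equation}\label{inv}
\psi_t+\lambda\psi_z^2=(\lambda-\varphi_m\varphi_t)/\varphi_m^2,
\end{equation}
$Z$ satisfies (a) and (b). Hence $Z=\cZ[\lambda]$.

\emph{Step 2. System \eqref{FP} has a unique continuous solution with $r>0$.} Fix $T$ and $D=1+2\|W^0\|_\infty$. Consider the continuous pairs on $\cM\times[0,T]$ such that
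\[
0\le\pm W\le De^{\beta t}\ \text{ on }\cM_\pm,\qquad r_{\min}\le r\le C_1De^{\beta t}.
\]
The right-hand sides of \eqref{FP} map this set into itself, if the constants are chosen in the following order. Lemma~\ref{lem:bounds} and $\sigma\le\sigma_M$ give $C_1$, independently of $\beta$. By \eqref{varstab} with $\tilde\lambda=0$, the new weight is at most $\|W^0\|_\infty+C\beta^{-1/2}De^{\beta t}$ in modulus, which fixes $\beta$. Finally Lemma~\ref{lem:volt} gives $r_{\min}>0$.

For two pairs, let $d(t)=\max_m(|W-\tilde W|+|r-\tilde r|)$. By \eqref{stab} and \eqref{varstab}, the same quantity for their images is at most
\begin{equation}\label{contr}
C\int_0^t\frac{d(s)}{\sqrt{t-s}}\,ds+C\Big(\int_0^td(s)^2ds\Big)^{1/2}.
\end{equation}
So the map is a contraction for the distance $\sup_te^{-\nu t}d(t)$, with $\nu$ large. Estimate \eqref{contr} holds, with some constant, for any two continuous solutions with $r>0$. This gives uniqueness, and a solution on $\R^+$.

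\emph{Step 3. Regularity.} We compare this solution with its dilation $(W,r)(m,\alpha t)$, $1\le\alpha\le2$. A change of variable in \eqref{var} gives $\cZ[\lambda](m,\alpha t)=\cZ[\alpha\lambda(\cdot,\alpha\,\cdot)](m,t)$. By \eqref{stab} and \eqref{varstab}, the distance $d(t)$ between the solution and its dilation is at most $C(\alpha-1)$ plus \eqref{contr}. Hence $d\le C(\alpha-1)$ on $[0,T]$, and
\[
0\le Z(m,t)-Z(m,t-\eta)\le C\eta/t,\qquad0<\eta\le t/2 .
\]
With \eqref{straight} we obtain $Z(m,t)-Z(m-\delta,t)\ge c\sqrt{\delta\eta}-C\eta/t$. Taking for $\eta$ a small multiple of $t^2\delta$, we get the lower bound $c'\,t\delta$. This proves (E1), with $H\le C_T/t$. It also shows that $M$ is locally Lipschitz for $t>0$.

\emph{Step 4. The fixed point is an entropy solution.} Let $\psi$ touch $M$ at a point with $z,t>0$. If $\psi_z>0$, this point lies on the graph of $Z$. The label is not the largest one if $\psi$ touches from below, and it is not $0$ if $\psi$ touches from above. We invert $\psi$, and the viscosity inequality follows from Lemma~\ref{lem:HJ} and \eqref{inv}. If $\psi_z=0$, then $\psi_t$ has the required sign, because Step 3 gives locally
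\[
M(z-C\eta,t-\eta)\le M(z,t)\le M(z,t-\eta).
\]
This proves \eqref{HJM}, hence (E3) and \eqref{transport}.

Finally, for a test function $\phi(v)$, let $Y(m,t)=\pm\int_0^m\!\int\phi(V_F-x)q(x,m',t)\,dx\,dm'$ on $\cM_\pm$. This function is $C^1$ by \eqref{lin}, and $Y(m(w,t),t)=\int_0^w\!\int\phi\,p\,dv\,dw'$. The chain rule and \eqref{transport} give
\[
(\p_t+u\,\p_w)\big[Y(m(w,t),t)\big]=(\p_tY)(m(w,t),t).
\]
We express $\p_tY$ by \eqref{lin} and differentiate in $w$. This gives (E2). \hfill$\square$

\section{The threshold for runaway of the excitatory weights}\label{sec:thr}

From now on we also assume that
\begin{equation}\label{A3}
\theta>0,\qquad K(w)\to K_\infty\quad\text{as }w\to+\infty .
\end{equation}
We measure the excitatory weights by
\[
A(t)=\int_{\cM_+}W(m,t)\,dm=\int_0^\infty wH(w,t)\,dw,
\]
and we set $b=\sigma_M/L$, so that $\Lambda=K_\infty b^2\theta^2/2$.

\begin{theorem}[Threshold of runaway]\label{th:thr}
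Assume \eqref{A1}, \eqref{A2} and \eqref{A3}. There are constants $C$ and $R$, depending only on the coefficients of \eqref{eq} and on $\theta$, such that the following holds for all initial data satisfying \eqref{D1}--\eqref{D2}.
\begin{itemize}
\item[(i)] If $\Lambda<1$, then
\begin{equation}\label{bounded}
\limsup_{t\to\infty}\Big(\bar N(t)+\max_\cM|W(\cdot,t)|\Big)\le C .
\end{equation}
\item[(ii)] If $\Lambda=1$, then $t^{-1}\log A(t)\to0$.
\item[(iii)] If $\Lambda>1$, then either \eqref{bounded} holds or the solution runs away, in the sense that
\begin{equation}\label{run}
\frac{\log A(t)}t\to\e(\Lambda-1),\qquad\frac{\bar N(t)}{A(t)}\to b,\qquad\max_{m\in\cM_+}\Big|\frac{W(m,t)}{A(t)}-\frac{2m}{\theta^2}\Big|\to0,
\end{equation}
while the inhibitory weights are $O(\sqrt{A(t)})$. Runaway occurs whenever $A(0)\ge R(1+C_0)^\e$.
\end{itemize}
\end{theorem}

The last limit in \eqref{run} says that the excitatory weights become uniformly distributed between $0$ and the largest one, $w_{\max}(t)\sim2A(t)/\theta$. A formal computation on this profile explains the value of $\Lambda$. A strongly driven neuron fires at the rate $bw$. If $H=\theta/w_{\max}$, then $N=b\theta w/w_{\max}$ and $\bar N=b\theta w_{\max}/2$. The velocity of the weights is therefore $\e(K_\infty N\bar N-w)=\e(\Lambda-1)w$. The proof consists in showing that any solution with large weights, at a late time, is close to this one.

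\subsection{A priori estimates}

For each solution, we move the origin of time to $t_0=\log(1+C_0)$. Formula \eqref{var} keeps its form under a shift of time, if $Z$ and $\lambda$ are defined by \eqref{notation} in the new time. The constants below are then independent of the initial data.

Since $e^{\e t}W$ is nondecreasing on $\cM_+$, Lemma~\ref{lem:bounds} gives, for $t\ge0$,
\begin{equation}\label{rup}
r\le C(1+W)\text{ on }\cM_+,\qquad r\le C\text{ on }\cM_-,\qquad\bar N\le C(1+A).
\end{equation}
By \eqref{low}, $r\ge c_0$ on $\cM_+$ for $t\ge2$, with $c_0=c_0(a,L,h_0)$. Thus $\sigma(\bar N)\ge\sigma_*:=\sigma(c_0\theta)>0$. Using \eqref{low} again, with constants $c$ independent of $\sigma$,
\begin{equation}\label{rlow}
r(m,t)\ge c\big(1+\sigma_*W(m,t-1)\big)\text{ on }\cM_+,\qquad\bar N(t)\ge c\,\sigma_*A(t-1),\qquad t\ge3 .
\end{equation}

We need the following consequence of \eqref{var}. Let $\tau'(t)=\e e^{\e t}\bar N(t)$, so that $\lambda=\tau'K(W)e^{\e t}r$ on $\cM_+$. Assume that $\lambda\le f(m)\,\tau'\,(Z+D)$ on $\cM_+\times[t_1,t]$, with a step function $f$ and a constant $D>0$. Then
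\begin{equation}\label{sqrt}
\sqrt{Z(m,t)+D}\le\sqrt{Z(m,t_1)+D}+\Big((\tau(t)-\tau(t_1))\int_0^mf\Big)^{1/2}.
\end{equation}
Indeed, let $\gamma$ be optimal on $[t_1,t]$ up to $\delta$, and set $y(s)=Z(\gamma(t_1),t_1)+2\int_{t_1}^s\sqrt{\lambda\gamma'}+D+\delta$. Since
\[
Z(\gamma(s),s)+2\int_s^t\sqrt{\lambda\gamma'}\le Z(m,t)\le y(t)-D,
\]
we have $Z(\gamma(s),s)+D\le y(s)$. Therefore $(\sqrt y)'\le\sqrt{f(\gamma)\gamma'\tau'}$, and \eqref{sqrt} follows from the Cauchy--Schwarz inequality.

By \eqref{rup} we may take $f=C$ and $D=e^{\e t}$. This gives
\begin{equation}\label{Wplus}
W(m,t)\le1+2e^{-\e(t-t_1)}W(m,t_1)+C\int_{t_1}^te^{-\e(t-s)}\bar N(s)\,ds\qquad\text{on }\cM_+ .
\end{equation}
We integrate in $m$ and use \eqref{rup} and Gronwall's lemma. Together with the monotonicity of $e^{\e t}A$, we obtain, for $0\le t_1\le t$,
\begin{equation}\label{Agrowth}
e^{-\e(t-t_1)}A(t_1)\le A(t)\le Ce^{C(t-t_1)}(1+A(t_1)).
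\end{equation}
On the inhibitory side, \eqref{varstab} and \eqref{rup} give
\begin{equation}\label{Wminus}
|W(m,t)|\le e^{-\e t}|W(m,0)|+C\Big(\int_0^te^{-2\e(t-s)}\bar N(s)\,ds\Big)^{1/2}\qquad\text{on }\cM_- .
\end{equation}

\subsection{Solutions with large weights}

\begin{proposition}[Limit at large weights]\label{pr:limit}
Consider a sequence of solutions with the same coefficients and the same $\theta$, and times $t_n\to\infty$ such that $\Omega_n:=A_n(t_n)\to\infty$. Then, for every $s\in\R$, in $L^1(\cM_+)$,
\[
\frac{W_n(m,t_n+s)}{\Omega_n}\to\frac{2m}{\theta^2}e^{\e(\Lambda-1)s},\qquad\frac{r_n(m,t_n+s)}{\Omega_n}\to\frac{2bm}{\theta^2}e^{\e(\Lambda-1)s}.
\]
\end{proposition}

\begin{proof}
We take $t_n$ as the origin of time, and set
\[
\zeta_n(m,s)=\frac{e^{\e s}W_n(m,s)}{\Omega_n},\qquad\bar\zeta_n=\int_0^\theta\zeta_n\,dm,\qquad\tau_n(s)=\frac\e{\Omega_n}\int_0^se^{\e s'}\bar N_n(s')\,ds',\qquad\kappa=K_\infty b .
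\]
The function $\zeta_n$ satisfies \eqref{var} from any initial time, with the coefficient $\lambda_n=\tau_n'K(W_n)e^{\e s}r_n/\Omega_n$.

\emph{Step 1. The firing rates.} By \eqref{Agrowth}, on each interval $[-T,T]$ and for large $n$, $\bar\zeta_n$ lies between two positive constants. By \eqref{rup}, \eqref{rlow} and \eqref{Agrowth}, we also have there
\begin{equation}\label{tauz}
c\,\bar\zeta_n\le\tau_n'\le C\bar\zeta_n,
\end{equation}
where $c$ and $C$ do not depend on $T$. We may thus assume that $\tau_n\to\tau$ locally uniformly, with $\tau$ increasing. Moreover $\bar N_n\ge c_T\Omega_n$, so that $\sigma(\bar N_n)\to\sigma_M$. Since $r_n\ge c_0$, \eqref{straight} gives
\begin{equation}\label{root}
W_n(m,s)\ge c_T\sqrt{m\,\Omega_n},\qquad|s|\le T .
\end{equation}

Fix $m_0>0$. For any sequence of labels $m_n\in[m_0,\theta]$, Lemma~\ref{lem:strong} applies with $f_n=\sigma_MW_n(m_n,\cdot)$. We insert its conclusion in \eqref{B+} and \eqref{B-}, with $\eta_n=\Omega_n^{-1/4}$. By \eqref{root}, the drive is much larger than $1/\eta_n$. Using the monotonicity of $e^{\e s}W_n$, we find
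\begin{equation}\label{sharp}
(b-o(1))\,\zeta_n(m,s-\eta_n)\le\frac{e^{\e s}r_n(m,s)}{\Omega_n}\le(b+o(1))\,\zeta_n(m,s),
\end{equation}
uniformly for $m\ge m_0$ and $|s|\le T$. On the same set, $K(W_n)\to K_\infty$ uniformly.

\emph{Step 2. Upper bound.} We apply \eqref{sqrt} with $D=e^{\e T}$, with $f=C$ on $[0,m_0)$ and $f=\kappa+o(1)$ on $[m_0,\theta]$. We divide by $\sqrt{\Omega_n}$. Since $m_0$ is arbitrary, we get for $s_0<s$, uniformly in $m\in[0,\theta]$,
\begin{equation}\label{zup}
\sqrt{\zeta_n(m,s)}\le\sqrt{\zeta_n(m,s_0)}+\sqrt{\kappa m(\tau(s)-\tau(s_0))}+o(1).
\end{equation}

\emph{Step 3. Lower bound.} Fix $0<m_0<m<\theta$ and $s_0<s$. Let $\gamma$ go from $m_0$ at time $s_0$ to $m$ at time $s$, as an affine function of $\tau_n$, and let $\gamma=m_0$ before $s_0$. The function $y(s')=\zeta_n(\gamma(s'),s')$ is nondecreasing, and $y'\ge2\sqrt{\lambda_n\gamma'}$ a.e.\ by \eqref{var}. Also $\zeta_n(\gamma(s'),s'-\eta_n)\ge y(s'-\eta_n)$. With \eqref{sharp}, we obtain
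\[
\sqrt{y(s)}\ge\int_{s_0}^s\frac{y'}{2\sqrt y}\,ds'\ge\sqrt{\kappa-o(1)}\int_{s_0}^s\sqrt{\gamma'\tau_n'}\,\sqrt{\frac{y(s'-\eta_n)}{y(s')}}\,ds' .
\]
The delay is negligible. Indeed $1-\sqrt X\le-\frac12\log X$, so that
\[
\int_{s_0}^s\Big(1-\sqrt{\frac{y(s'-\eta_n)}{y(s')}}\Big)ds'\le\frac{\eta_n}2\log\frac{y(s)}{y(s_0-\eta_n)}\le C\eta_n\log\Omega_n\to0 .
\]
Here we have used \eqref{root} and $y(s)\le\bar\zeta_n(s)/(\theta-m)$. The function $\sqrt{\gamma'\tau_n'}$ is bounded uniformly in $n$, and its integral equals $\sqrt{(m-m_0)(\tau_n(s)-\tau_n(s_0))}$. Letting $n\to\infty$ and then $m_0\to0$, we find
\begin{equation}\label{zlow}
\liminf_n\zeta_n(m,s)\ge\kappa m(\tau(s)-\tau(s_0)).
\end{equation}

\emph{Step 4. Identification of the limit.} Since $\bar\zeta_n(0)=1$, \eqref{zlow} and Fatou's lemma show that $\tau(-\infty)$ is finite. Let $\hat\tau=\tau-\tau(-\infty)$. By \eqref{tauz} and the monotonicity of $\bar\zeta_n$,
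\begin{equation}\label{past}
\limsup_n\bar\zeta_n(s_0)\le C(\tau(s_0+1)-\tau(s_0))\to0\qquad\text{as }s_0\to-\infty .
\end{equation}
We let $s_0\to-\infty$ in \eqref{zup} and \eqref{zlow}, using $\zeta_n(m,s_0)\le\bar\zeta_n(s_0)/(\theta-m)$. We obtain $\zeta_n(m,s)\to\kappa m\hat\tau(s)$ for $0<m<\theta$. Taking $L^2(dm)$ norms in \eqref{zup} gives $\limsup\bar\zeta_n(s)\le\kappa\theta^2\hat\tau(s)/2$. So the convergence holds in $L^1$.

Since $\zeta_n$ is monotone in $s$ and the limit is continuous, $\zeta_n(m,s-\eta_n)$ has the same limit. By \eqref{sharp}, $e^{\e s}r_n/\Omega_n\to b\kappa m\hat\tau(s)$ pointwise, and then in $L^1$ by \eqref{rup}. The inhibitory part of $\bar N_n$ is bounded. Therefore $\tau_n'\to\e b\kappa\theta^2\hat\tau/2$, and by dominated convergence
\[
\hat\tau'=\e\Lambda\hat\tau .
\]
Finally $\bar\zeta_n(0)=1$ gives $\kappa\hat\tau(0)=2/\theta^2$. The limit is the one stated, and it does not depend on the subsequence.
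\end{proof}

\subsection{Conclusion of the proof of Theorem \ref{th:thr}}

By Proposition~\ref{pr:limit}, for every $\delta>0$ there are $T_\delta$ and $R_\delta$, independent of the solution, such that
\begin{equation}\label{ratio}
t\ge T_\delta,\quad A(t)\ge R_\delta\qquad\Longrightarrow\qquad\Big|\log\frac{A(t+1)}{A(t)}-\e(\Lambda-1)\Big|\le\delta .
\end{equation}
With \eqref{Agrowth}, this gives
\begin{equation}\label{iter}
A(t+1)\le\max\big(e^{\e(\Lambda-1)+\delta}A(t),\,C(1+R_\delta)\big),\qquad t\ge T_\delta .
\end{equation}

If $\Lambda<1$, we take $\delta=\e(1-\Lambda)/2$ and find $\limsup A\le C$. Then \eqref{bounded} follows from \eqref{rup}, \eqref{Wplus} and \eqref{Wminus}.

If $\Lambda=1$, \eqref{iter} for all $\delta$ gives $\limsup t^{-1}\log A\le0$. On the other hand $A\ge c$ for $t\ge3$, by \eqref{straight} and $r\ge c_0$.

If $\Lambda>1$, we take $\delta=\e(\Lambda-1)/2$. If $A<R_\delta$ at all times $t\ge T_\delta$, we obtain \eqref{bounded} as before. Otherwise \eqref{ratio} can be iterated from some time, and $A(t)\to\infty$ by \eqref{Agrowth}. Since $e^{\e t}A$ is nondecreasing, this occurs if, in the original time, $A(0)\ge R_\delta e^{\e T_\delta}(1+C_0)^\e$.

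Suppose that $A(t)\to\infty$. Proposition~\ref{pr:limit} then applies along every sequence $t_n\to\infty$. It gives the first two limits in \eqref{run}, and the third one in $L^1$. Moreover $A(t+1)\ge A(t)$ for large $t$, so that $A(s)\le CA(t)$ for $s\le t$ and $t$ large. By \eqref{Wminus}, the inhibitory weights are $O(\sqrt A)$. By \eqref{Wplus}, $W(\theta,t)\le CA(t)$ for large $t$. Hence $\zeta_n(\theta,s_0)\le C\bar\zeta_n(s_0)$ for large $n$, and \eqref{zup} and \eqref{past} give $\limsup W(\theta,t)/A(t)\le2/\theta$. Since $W$ is nonnegative and monotone in $m$, the convergence is uniform. \hfill$\square$

\subsection{The two alternatives above the threshold}

For $\Lambda>1$, bounded solutions may or may not exist. Part (a) below strengthens \cite[Proposition 6.3]{PSW}, which excludes one family of stationary states.

\begin{proposition}[Unconditional runaway and coexistence]\label{pr:alt}
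Assume \eqref{A1}, \eqref{A2} and \eqref{A3}.
\begin{itemize}
\item[(a)] Let $\sigma(N)=\sigma_0N/(1+N)$, with $\theta$ and the other coefficients fixed. If $\sigma_0$ is large enough, the solution runs away for all initial data satisfying \eqref{D1}--\eqref{D2}.
\item[(b)] Let $\theta=1$, let $K$ be constant on $w>0$, and let $\sigma$ be given. If $I$ is a sufficiently negative constant, there is a stationary entropy solution. When $\Lambda>1$, it coexists with runaway solutions.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Let $\mu(t)=\inf_{0<m\le\theta}W(m,t)/m$, which is positive because $H(\cdot,t)$ is bounded. For $t\ge2$ and $s\in[t+1,t+2]$, \eqref{rlow} gives $\lambda(m,s)\ge c\,e^{2\e t}\sigma_*^2\mu(t)^2m$. Using in \eqref{var} the straight path from $(0,t+1)$ to $(m,t+2)$, we find
\[
\mu(t+2)\ge c\,\sigma_*\,\mu(t),
\]
with $c$ independent of $\sigma_0$ and of the initial data. For large $\sigma_0$ we have $c\sigma_*>1$ and $\Lambda>1$. Then $A\ge\theta^2\mu/2$ is unbounded, and Theorem~\ref{th:thr} applies.

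(b) Let $Q_h$ and $F(h)$ be the stationary profile and rate of \eqref{lin} for a constant drive $h$. By the explicit formulas of \cite[Section 3.1]{PSW}, $Q_h$ satisfies \eqref{D2}, locally uniformly in $h$, and $F$ is continuous and positive with $F(-\infty)=0$. As in \cite[Section 6]{PSW}, we set
\[
H(w)=\frac w{K\bar N\,F(I+w\sigma(\bar N)-V_F)}\quad\text{for }0<w<\sqrt{2K}\,\bar N,
\]
and $H=0$ elsewhere. The flux in $w$ vanishes, and $\int N\,dw=\bar N$. The mass of $H$ is continuous in $\bar N$ and tends to $0$ with $\bar N$. It exceeds $1$ at $\bar N=1$ if $I$ is sufficiently negative. So it equals $1$ for some $\bar N$. The function $U$ has a single corner, which is concave. A test function touching there from above has zero time derivative, and a slope between $0$ and the left limit of $H$. This gives (E3).
\end{proof}

\section{Testing and pattern recognition after runaway}\label{sec:test}

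In the testing phase of \cite[Section 8]{PSW}, learning is stopped at a time $t$ and an input $J(w)$ is presented. A stationary response of the frozen network is a solution of
\[
N_J(w)=H(w,t)\,F\big(J(w)+w\sigma(\bar N_J)-V_F\big),\qquad\bar N_J=\int_\R N_J\,dw .
\]
There is at least one, since the integral is a bounded continuous function of $\bar N_J$. Its normalized output is $S_J=N_J/\bar N_J$.

At an equilibrium of the learning rule, $KN\bar N=w$ on the support of $H$. For constant $K$, the learned input therefore gives a triangular output, and \cite{PSW} proposes to detect a learned signal by this shape. In a network which runs away, the shape appears for every input.

\begin{theorem}[Loss of discrimination]\label{th:test}
Under the assumptions of Theorem~\ref{th:thr}, consider a solution which runs away, and let $J_0>0$. There is a constant $C$ such that, for all $t>0$, all inputs with $\|J\|_\infty,\|J'\|_\infty\le J_0$, and all corresponding stationary responses,
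\[
\|S_J-S_{J'}\|_{L^1(\R)}\le\frac C{A(t)}=e^{-(\e(\Lambda-1)+o(1))t}.
\]
Moreover, for every bounded continuous function $\phi$, uniformly for these inputs,
\[
\int_\R\phi\Big(\frac w{w_{\max}(t)}\Big)S_J(w)\,dw\longrightarrow\int_0^1\phi(y)\,2y\,dy\qquad\text{as }t\to\infty .
\]
\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem:bounds} to the stationary solution $Q_h$, at large times. It gives $F(h)\le C$ for $h\le0$, and $Q_h\le Ce^{-x}$ for $h\ge0$. Multiplying \eqref{lin} by $x$ and integrating, we find $LF(h)=h+\int xQ_h\,dx$. Hence $|F(h)-h_+/L|\le C$ on $\R$, and
\[
\Big\|N_J-\frac{\sigma(\bar N_J)}L\,w_+H\Big\|_{L^1}\le C .
\]
The same lemma gives $F(h)\ge c$ for $h\ge-J_0-|V_F|$. So $\bar N_J\ge c\theta$, and $\sigma(\bar N_J)$ is bounded below. We use the inequality $\big\|f/\|f\|-g/\|g\|\big\|\le2\|f-g\|/\|g\|$ and obtain
\[
\big\|S_J-w_+H/A(t)\big\|_{L^1}\le C/A(t).
\]
This proves the first statement. For the second, \eqref{run} gives
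\[
\int\phi\Big(\frac w{w_{\max}}\Big)\frac{w_+H}A\,dw=\int_0^\theta\phi\Big(\frac{W(m,t)}{W(\theta,t)}\Big)\frac{W(m,t)}{A(t)}\,dm\longrightarrow\int_0^\theta\phi\Big(\frac m\theta\Big)\frac{2m}{\theta^2}\,dm .\qedhere
\]
\end{proof}

There is no conflict with the discrimination inequality of \cite[Theorem 5.1]{PSW}, which concerns the activities before normalization. Two inputs may still give different activities, but the difference in shape is negligible against the total activity.

\section{Conclusions and perspectives}

For a saturating response and the initial data \eqref{D1}--\eqref{D2}, the LIF equation with Hebbian learning has a unique global entropy solution. Saturation excludes blow-up in finite time, but it does not always keep the weights bounded. Under \eqref{A3}, it does so for all these data when $\Lambda<1$, and fails to do so when $\Lambda>1$. In the latter case, the unbounded solutions forget their input at leading order, while their output takes the shape associated with a learned signal.

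Several questions remain open. We have not proved that bounded solutions converge to an equilibrium. At $\Lambda=1$ we only exclude exponential growth, and we expect boundedness to depend on the input. We have imposed the entropy condition, without deriving it from a vanishing noise in the evolution problem. Initial data with gaps in the weights would lead to rates which are discontinuous in the label, and hence to a conservation law with discontinuous flux.

Finally, inhibitory neurons cannot stop the runaway in this model, because they contribute to $\bar N$ with the same sign as the others. With separate excitatory and inhibitory weights on each neuron, the weights would no longer be ordered on a line, and it would be interesting to know what replaces the threshold \eqref{Lambda}.

\end{document}
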